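\documentclass[pre,onecolumn]{revtex4}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Absence of the symmetric phase in a noisy layered neural network that stores a long symmetric sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The phase diagrams of networks that learn a sequence of $c$ patterns, with a Hebbian term of strength $0<\nu<1$ and a symmetric sequential term, contain a large phase in which all overlaps are nearly equal. We prove, for the macroscopic dynamics of the feed-forward layered model, that this phase is absent for large $c$ whenever the temperature or the load is positive. Off the critical surface, every nonzero stable fixed point or period-two cycle has an overlap bounded below independently of $c$. For cycles at positive load, stability is taken at fixed crosstalk. For even $c$ in the ordered region, the same bound holds for any stationary response to a single pattern, stable or not. Under explicit further conditions, stable states with non-negative overlaps are exponentially localized. At zero load, where the equations are those of the recurrent network, stable cycles exist at every $0<T<2$ for small $\nu$ and all large $c$. At zero load and as $T\uparrow T_c$, every stable non-negative state becomes a single soliton of width $6(1-\nu)/(T_c-T)$, provided $c$ is much larger than this width.
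\end{abstract}

\maketitle

\section{Introduction}

When a monkey is trained on uncorrelated pictures shown in a fixed order, pictures that are close in the sequence come to evoke correlated activity in the temporal cortex, and distant ones do not \cite{Mi88}. Griniasty, Tsodyks and Amit \cite{GTA93} explained this by adding a symmetric coupling between consecutive patterns to the Hebb rule. Without noise, and in a certain window of coupling strengths, a stimulus leads to an attractor that overlaps with only nine patterns, however long the sequence is \cite{GTA93,Cu94}.

In the published phase diagrams this finite range of association is fragile. With more noise, or a stronger sequential term, the correlated attractors give way to a symmetric phase, in which all $c$ patterns of the sequence have nearly the same overlap and the identity of the stimulus is lost \cite{CT94,ABDG13}. Metz and Theumann \cite{MT07} studied a dominant sequential term in the layered network of Ref.~\cite{DKM89}, and later in the recurrent network \cite{MT09}, and asked whether periodic attractors can be correlated states. For $c\le 22$ they found in Ref.~\cite{MT07} a symmetric phase and a phase of period-two cycles. The extent of the latter depends on the parity of $c$, and its correlations do not decay to zero. On the other hand, Haga and Fukai \cite{HF19} solved the noiseless equations numerically for 71 patterns and saw a finite range also for a weak Hebbian term. To our knowledge it has not been determined which of these behaviors survives in a noisy network when the sequence is long.

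We show that the symmetric phase does not survive. At positive temperature or load, and off the critical surface, a nonzero stable state cannot spread over the sequence: its largest overlap is bounded below independently of $c$. This holds for every relative strength of the two terms and for learning rules of any finite range. It covers fixed points and period-two cycles, with the stability of cycles at positive load taken at fixed crosstalk. We also treat the response to a single pattern for even $c$, and the tails of non-negative states. At zero load we prove that cycles exist for a weak Hebbian term and either parity of a large $c$, and we find the exact profile and correlation function near the critical temperature.

The mechanism is self-trapping. Because the patterns are binary, a slightly larger overlap is amplified slightly more. A profile of width $w$ gains a relative amount of order $1/w$ in this way, and loses only $1/w^2$ by spreading along the sequence. The same balance binds the one-dimensional polaron \cite{Ho59} and the ground states of lattice nonlinear Schr\"odinger equations \cite{We99}. For a purely Hebbian rule, the instability of large mixtures at fixed temperature is classical \cite{AGS85}. Here the patterns are coupled and we need all stable states, whose shape is unknown. The main device is a twist like that of Lieb, Schultz and Mattis \cite{LSM61}, with a phase that advances in proportion to the accumulated squared overlap instead of the distance.

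Section II describes the model, Sec.~III states the results and Sec.~IV discusses them. The proofs are in the appendices.

\section{The model and the dynamics}

Each layer $l$ has $N$ units $S_i(l)=\pm1$ and its own set of $p=\alpha N$ independent unbiased patterns $\xi_i^\mu(l)=\pm1$. Given layer $l$, the units of the next layer are independent, with means $\tanh[\beta\sum_jJ_{ij}(l)S_j(l)]$, where $\beta=1/T$ and
\begin{equation}
J_{ij}(l)=\frac1N\sum_{\mu,\rho}\xi_i^\mu(l+1)X_{\mu\rho}\xi_j^\rho(l).
\end{equation}
The matrix $X$ has two diagonal blocks. The first, $A$, couples the $c$ condensed patterns, which we label by the ring $\mathbb Z_c$. We write $|\mu|$ for the distance from $0$. We take $A_{\mu\rho}=a(\mu-\rho)$ for a fixed even kernel $a\ge0$ of finite range $R<c/2$, with $a(0),a(1)>0$, and put
\begin{equation}
\lambda=\sum_na(n),\qquad D=\frac1{2\lambda}\sum_nn^2a(n).
\end{equation}
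The \emph{standard kernel} of Ref.~\cite{MT07} has $R=1$, $a(0)=\nu$ and $a(\pm1)=1-\nu$, with $0<\nu<1$. For it $\lambda=2-\nu$ and $D=(1-\nu)/\lambda$. The second block couples the remaining patterns in the same way with a parameter $b\in[0,1]$ in place of $\nu$. Its symbol is $B(\omega)=b+2(1-b)\cos\omega$.

Our starting point is the $N\to\infty$ dynamics derived in Ref.~\cite{MT07}. Let $G_\Delta(x)=\int Dz\tanh[\beta(x+\Delta z)]$, where $Dz$ is the standard Gaussian measure and the sign function is used at $T=0$. The overlaps $m=(m_\mu)$ and the crosstalk variance $\Delta^2$ obey
\begin{align}
m(l+1)&=\langle\xi\,G_{\Delta(l)}(\xi\cdot Am(l))\rangle, & K(l)&=\langle G'_{\Delta(l)}(\xi\cdot Am(l))\rangle,\label{dyn}\\
\Gamma_{l+1}(\omega)&=B(\omega)^2[\alpha+K(l)^2\Gamma_l(\omega)], & \Delta(l)^2&=\int_{-\pi}^{\pi}\Gamma_l(\omega)\frac{d\omega}{2\pi}.\label{noise}
\end{align}
The brackets average over $\xi\in\{\pm1\}^c$, and Eq.~(\ref{noise}) is the Fourier transform of the recursions in the appendix of Ref.~\cite{MT07}. For $\alpha>0$ we take $\Delta(1)>0$. For $\alpha=0$ we have $\Delta=0$, and Eq.~(\ref{dyn}) also describes the recurrent network with parallel updating. \emph{Throughout, $T>0$ or $\alpha>0$.} Bessel's inequality gives $\|m\|\le1$ in the Euclidean norm.

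A \emph{stationary state} is a solution of period one (a fixed point) or two (a cycle). With $j$ taken modulo $2$ and $G_j=G_{\Delta_j}$, we write it as
\begin{equation}
h^j=Am^{j+1},\qquad m^j=\langle\xi\,G_j(\xi\cdot h^j)\rangle,\qquad K_j=\langle G_j'(\xi\cdot h^j)\rangle .
\end{equation}
It is \emph{non-negative} if all its overlaps are. The dynamics preserves non-negativity.

There is exactly one stationary state with $m=0$ (Appendix A). It is a fixed point, and we call its gain $K_*$. The \emph{critical surface} is $\lambda K_*=1$ and the \emph{ordered region} is $\lambda K_*>1$. For $\alpha=0$ the ordered region is $T<T_c=\lambda$. For $T=0$ it is $\alpha<\alpha_c$, where
\begin{equation}
\alpha_c=\frac2\pi\left[\int\frac{B^2}{\lambda^2-B^2}\frac{d\omega}{2\pi}\right]^{-1}\ \text{ if }\lambda>2-b,\qquad \alpha_c=0\ \text{ otherwise.}\label{ac}
\end{equation}

Let $H^j=\langle\xi\xi^{\sf T}G_j'(\xi\cdot h^j)\rangle$. We call a fixed point \emph{stable} if $HA$ has no eigenvalue greater than one, and a cycle \emph{stable} if $H^0AH^1A$ has none. Marginal states therefore count as stable. For $\alpha=0$ this is a necessary condition for being an attractor, and for fixed points it is necessary under sequential updating too. For fixed points with $\alpha>0$ it is necessary for linear stability of the coupled system (\ref{dyn})--(\ref{noise}) (Appendix B). For cycles with $\alpha>0$ it means stability with $\Delta_0$ and $\Delta_1$ held fixed.

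At zero load the stable states describe the typical long-time behavior. The following is a standard consequence of the Lyapunov function of Marcus and Westervelt \cite{MW89} (Appendix E).

\begin{proposition}\label{conv}
Let $\alpha=0$. Every orbit converges to a stationary state, and for Lebesgue-almost every initial overlap vector that state is stable.
\end{proposition}

\section{Results}

Below, $\theta$ denotes a positive constant that may depend on the kernel and on $T$, $\alpha$ and $b$, but \emph{not on $c$}. Its value may change from one occurrence to the next.

\begin{theorem}\label{main}
Every stable stationary state, whatever the signs of its overlaps, satisfies
\begin{equation}
\max_\mu|m^j_\mu|\ge\theta\,\|m^j\|^2,\qquad j=0,1.\label{peak}
\end{equation}
Off the critical surface, every nonzero stable stationary state satisfies $\max_\mu|m^j_\mu|\ge\theta$. In the ordered region the zero state is not stable.
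\end{theorem}

A state with comparable overlaps on all patterns, or on all patterns of one parity, has $\max_\mu|m_\mu|=O(c^{-1/2})$. So the symmetric and symmetric-like fixed points, and the cycles between such states, are unstable for large $c$. At $\alpha=0$ and any $0<T<T_c$, almost every initial condition leads to a state with an overlap of order one.

The phase diagrams of Ref.~\cite{MT07} were computed from the special initial condition $m_\mu(1)=\delta_{\mu,0}$, whose symmetry could lead to an unstable state. If the overlaps and the crosstalk variance of this orbit converge along even and odd layers to a stationary state, we call that state the \emph{response}. It always exists for $\alpha=0$.

\begin{theorem}\label{resp}
Take the standard kernel, even $c$ and parameters in the ordered region. Then any response, stable or not, is non-negative and satisfies
\begin{equation}
m^j_0\ge\theta,\qquad m^j_\mu\le|\mu|^{-1/2}\quad(\mu\ne0),\qquad j=0,1 .
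\end{equation}
\end{theorem}

Thus the response identifies the location of the stimulus, however weak the Hebbian term is. The decay away from the peak is governed by $\kappa=\lambda\sqrt{K_0K_1}$.

\begin{theorem}\label{tails}
Fix parameters off the critical surface. Consider nonzero stationary states that are either stable and non-negative, or responses as in Theorem~\ref{resp}. Take a sequence of them along which $c\to\infty$ and $\kappa\to\kappa_\infty$. Then $\kappa_\infty\le1$.

(a) If $\kappa_\infty<1$, there is $\theta>0$ such that each state has a set $Z$ of at most $1/\theta$ patterns with
\begin{equation}
m^j_\mu\le\theta^{-1}e^{-\theta\,{\rm dist}(\mu,Z)}.\label{exp}
\end{equation}
For a response one can take $Z=\{0\}$.

(b) If $\kappa_\infty=1$, every nonzero pointwise limit of translates of the states lies between two positive multiples of $1/|\mu|$ for large $|\mu|$.

(c) Case (b) is impossible, and (\ref{exp}) holds with one $\theta$ for all $c$ and all the states considered, under any one of the following conditions:
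\begin{enumerate}
\item[(i)] $T\ge\lambda/\sqrt2$;
\item[(ii)] $\alpha>0$ and $\alpha\ge\alpha_c/\sqrt e$;
\item[(iii)] the states are stable fixed points and $\sum_na(n)\cos n\omega\ge0$ for all $\omega$;
\item[(iv)] $\sum_na(n)^2$ is below a positive threshold that depends only on $\lambda$, $T$ and $\alpha$.
\end{enumerate}
\end{theorem}

For the standard kernel, $b\le\nu$ gives $\alpha_c=0$. In particular, if all patterns are learnt with the same rule ($b=\nu$), condition (ii) holds at every positive load and every temperature. The kernel condition in (iii) is $\nu\ge2/3$ for the standard kernel. Condition (iv) covers rules that spread their weight over many neighbors.

For $\alpha=0$ these results translate into bounds on the correlation between an attractor and its translate by $d$ patterns,
\begin{equation}
C_d=\frac{\langle\tanh(\beta\xi\cdot h)\tanh(\beta\xi\cdot h^{(d)})\rangle}{\langle\tanh^2(\beta\xi\cdot h)\rangle},\qquad h=h^j,\quad h^{(d)}_\mu=h_{\mu-d}.
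\end{equation}
In a symmetric state $C_d=1$. Bessel's inequality gives $1-C_d\ge\frac12\max_\mu(m^j_\mu-m^j_{\mu-d})^2$. So, once the largest overlap is at least $\theta$, $C_d$ is bounded away from one for all but a bounded number of $d$. Revealing the $\xi_\mu$ one at a time gives martingale differences bounded by $\beta|h_\mu|$ and $\beta|h_{\mu-d}|$, whence $|C_d|\le\beta^2\|m^j\|^{-2}\sum_\mu|h_\mu h_{\mu-d}|$. Under (\ref{exp}), therefore, $\sum_d|C_d|$ is bounded independently of $c$, and for a response $C_d$ decays exponentially.

The next result shows that the localized states include true cycles, for either parity of $c$.

\begin{theorem}\label{cyc}
Take the standard kernel, $\alpha=0$ and $0<T<2$. There are $\nu_0>0$ and $c_0$, depending only on $T$, with the following property. For all $0<\nu<\nu_0$ and all $c\ge c_0$ there is a stable non-negative state with $m^0\ne m^1$, and a nonempty open set of initial conditions converges to cycles.
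\end{theorem}

By Theorem~\ref{main} this stable cycle has an overlap of order one. By Theorem~\ref{tails} it is exponentially localized when $T\ge\sqrt2$.

Near the critical temperature the stable non-negative states can be found explicitly.

\begin{theorem}\label{crit}
Let $\alpha=0$, $\epsilon=1-T/T_c$ and $\ell=6D/\epsilon$. Let $\epsilon\downarrow0$ and $c/\ell\to\infty$. Then any sequence of stable non-negative stationary states satisfies, after translation,
\begin{equation}
\|m^j-\psi\|=o(\|\psi\|),\qquad \psi_\mu=\sqrt{\frac{\epsilon}{2\ell}}\;{\rm sech}\frac{|\mu|}{\ell},
\end{equation}
and, uniformly in $|d|\le c/2$,
\begin{equation}
C_d=\frac{d/\ell}{\sinh(d/\ell)}+o(1).\label{univ}
\end{equation}
For the standard kernel, $\ell=6(1-\nu)/(T_c-T)$.
\end{theorem}

The range of association thus diverges with exponent one. The learning rule enters the correlation curve only through $\ell$.

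\section{Discussion}

In a noisy network with a long sequence, concentration of the overlaps on a few patterns needs no tuning of the couplings. It is a property of every nonzero stable state off the critical surface. At zero load the sequential term and the temperature set the width of the profile, and the paramagnetic transition is approached through ever wider correlated attractors.

A leading-order estimate shows why this was not seen before. For $\alpha=0$ and small $\epsilon$, Lemma~\ref{expand} shows that the longest Fourier mode of a perturbation of the symmetric state is multiplied in each step by about $(1+4\epsilon/3c)(1-4\pi^2D/c^2)$. It grows only if $c>\pi^2\ell/2$. For $\nu\le1/2$ and $\epsilon=1/2$ this estimate gives a threshold of 20 to 30 patterns, whereas the phase diagrams of Refs.~\cite{CT94,MT07} use $c=13$ and $c\le22$.

Some noise is necessary. At $T=\alpha=0$ and odd $c$ the field $\xi\cdot h$ of the symmetric state never vanishes, so that state is locally attracting for every such $c$.

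Several points remain open. We have not excluded the $1/|\mu|$ tails of Theorem~\ref{tails}(b) outside conditions (i)--(iv), in particular for $\alpha=0$, $\nu<2/3$ and low $T$, although Theorems~\ref{main} and \ref{resp} apply there. At positive load we have not proved that orbits converge, nor that stability of a cycle in the coupled system implies stability at fixed crosstalk. Theorem~\ref{resp} uses the evenness of $c$. Finally, all results concern the macroscopic equations, in which $N\to\infty$ is taken first.

\appendix

\section{Basic estimates}

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ involve constants independent of $c$ and of the state.

\emph{Crosstalk.} We have $G_\Delta(x)=\mathbb E\,{\rm sign}(x+\zeta)$, where $\zeta$ is the sum of $\Delta z$ and an independent logistic variable of scale $T/2$. Thus $G'_\Delta$ is twice the density of $\zeta$, and $K_j^2\Delta_j^2\le2/\pi$. For $\alpha>0$, Eq.~(\ref{noise}) gives $2\alpha/3\le\Delta_j^2\le4(\alpha+2/\pi)$ and
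\begin{equation}
\Delta_j^2=I_2+K_{j+1}^2I_4,\qquad I_n=\alpha\int\frac{B^n}{1-K_0^2K_1^2B^4}\frac{d\omega}{2\pi},\label{stat}
\end{equation}
with a positive denominator. The integrals diverge as $K_0K_1(2-b)^2\uparrow1$, so
\begin{equation}
K_0K_1(2-b)^2\le1-\theta .\label{margin}
\end{equation}
If $m=0$, then $K=G_\Delta'(0)$ is strictly decreasing in $\Delta$, and $K\Delta=\int Dz\,z\tanh(\beta\Delta z)$ is nondecreasing. Equation (\ref{stat}) gives $K_0^2\Delta_0^2-K_1^2\Delta_1^2=(K_0^2-K_1^2)I_2$, which forces $\Delta_0=\Delta_1$. The remaining equation $\Delta^2=\alpha\int B^2(1-K^2B^2)^{-1}d\omega/2\pi$ has exactly one root by monotonicity.

\emph{Expansions.} We drop the index $j$ and put $g=\langle G'''(\xi\cdot h)\rangle$. Note that $\|h\|\le\lambda$. On the above range of $\Delta$, every derivative of $G$ is uniformly bounded, and $G'$ is uniformly positive on compact sets.

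\begin{lemma}\label{expand}
Let $m=\langle\xi G(\xi\cdot h)\rangle$ and $\mu\ne\rho$.

(a) $m_\mu=k_\mu h_\mu$, with $k_\mu\asymp K\asymp1$ and $k_\mu=K-\frac g3h_\mu^2+O(h_\mu^4)$.

(b) $m_\mu-m_\rho=k_{\mu\rho}(h_\mu-h_\rho)$, with $k_{\mu\rho}\asymp1$ and $k_{\mu\rho}=K-\frac g3(h_\mu^2+h_\mu h_\rho+h_\rho^2)+O(h_\mu^4+h_\rho^4)$. Both $k_\mu$ and $k_{\mu\rho}$ are continuous in $(h,\Delta)$.

(c) $H_{\mu\mu}=K$ and $H_{\mu\rho}=h_\mu h_\rho[g+\tilde g(h_\mu^2+h_\rho^2)+O(h_\mu^4+h_\rho^4)]$, where $\tilde g=-\langle G^{(5)}(\xi\cdot h)\rangle/3$. Also $H\ge\theta$ as a quadratic form.

(d) There is $\theta_0>0$ such that $g\le-\theta_0$ whenever $\max_\mu|h_\mu|\le\theta_0$.

The constants depend only on $\alpha$, $T$ and an upper bound on $\lambda$, and are locally uniform in $T>0$.
\end{lemma}

\emph{Proof.} Let $\Psi(x)=\langle G(x+\sum_{\sigma\ne\mu}\xi_\sigma h_\sigma)\rangle$. This function is odd, and $m_\mu=\Psi(h_\mu)$, $K=\Psi'(h_\mu)$, $g=\Psi'''(h_\mu)$. By Chebyshev's inequality $\Psi'\asymp1$ on $[-2\lambda,2\lambda]$. Taylor expansion at $0$ gives (a).

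Now define $\Psi$ with both $\mu$ and $\rho$ omitted from the sum. Then
\[
m_\mu-m_\rho=\Psi(h_\mu-h_\rho),\qquad H_{\mu\rho}=\frac14\int_{-h_\mu}^{h_\mu}\int_{-h_\rho}^{h_\rho}\Psi'''(x+y)\,dy\,dx .
\]
Moreover $K$, $g$ and $-3\tilde g$ are the averages of $\Psi'$, $\Psi'''$ and $\Psi^{(5)}$ over the two points $h_\mu\pm h_\rho$. Taylor expansion gives (b) and the formula in (c). For a unit vector $v$ we have $\langle(\xi\cdot v)^4\rangle\le3$, and $|\xi\cdot h|>4\lambda$ has probability at most $1/16$. Hence $v\cdot Hv\ge(1-\sqrt3/4)\min_{|x|\le4\lambda}G'(x)$.

For (d), replace the $\xi_\mu$ one at a time by standard Gaussians. This changes $g$ by $O(\sum|h_\mu|^3)=O(\max|h_\mu|)$. The Gaussian value is
\[
-\frac1\pi\int t^2e^{-(\Delta^2+\|h\|^2)t^2/2}\frac{\pi Tt/2}{\sinh(\pi Tt/2)}\,dt,
\]
which is uniformly negative. $\square$

By (a), $|m^j_\mu|\asymp|h^j_\mu|$. So $m^0,m^1,h^0,h^1$ all have comparable Euclidean norms and comparable maxima. We write
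\[
M=\max_{j,\mu}|h^j_\mu|,\qquad Q=\sum_{j,\mu}(h^j_\mu)^4 .
\]

\section{Stability and the proof of Theorem \ref{main}}

The eigenvalues of $H^0AH^1A$ are the squared singular values of $(H^0)^{1/2}A(H^1)^{1/2}$. A stable cycle therefore satisfies
\begin{equation}
2\,{\rm Re}\;\bar v^0\cdot Av^1\le\sum_j\bar v^j\cdot(H^j)^{-1}v^j\label{form}
\end{equation}
for all complex $v^0,v^1$. A stable fixed point satisfies it for $v^0=v^1$, which is all we use.

We first justify the claim about fixed points with $\alpha>0$ in Sec.~II. Put $r=\sqrt\Gamma\in L^2(d\omega/2\pi)$, and let $\phi$ be a primitive of $\tanh\beta x$. The function $\langle\int Dz\,\phi(\xi\cdot h+\|r\|z)\rangle$ is convex in $(h,r)$, since $\|r\|z$ has the law of a Gaussian linear functional of $r$. Its gradient is $(m,Kr)$. One step of the dynamics is this gradient followed by $(m,t)\mapsto(Am,|B|\sqrt{\alpha+t^2})$. The linearization is thus $\mathcal A\mathcal H$, where $\mathcal H\ge0$ is the Hessian and $\mathcal A$ is the direct sum of $A$ and a non-negative operator. If $AHw=z_0w$ with $z_0>1$, then $W=(w,0)$ satisfies $\mathcal HW\cdot\mathcal A\mathcal HW\ge z_0\,W\cdot\mathcal HW>0$. So $\mathcal H^{1/2}\mathcal A\mathcal H^{1/2}$, and hence $\mathcal A\mathcal H$, has spectrum beyond one.

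\emph{The basic inequality.} For a complex function $\chi$ on the ring, define
\[
\mathcal D(\chi)=\sum_{\mu,\rho}A_{\mu\rho}m^0_\mu m^1_\rho|\chi_\mu-\chi_\rho|^2,\qquad U_j=\sum_\mu\chi_\mu(h^j_\mu)^2 .
\]
From $h^j=Am^{j+1}$ we obtain, for any stationary state,
\begin{equation}
\sum_{j,\mu}|\chi_\mu|^2m^j_\mu h^j_\mu-2\,{\rm Re}\,(\bar\chi m^0)\cdot A(\chi m^1)=\mathcal D(\chi).\label{gs}
\end{equation}
If $|\chi|\le1$, the same relation and Lemma~\ref{expand}(a) give
\begin{equation}
K_0U_0-K_1U_1=\sum_{\mu,\rho}A_{\mu\rho}m^0_\mu m^1_\rho(\chi_\mu-\chi_\rho)+O(Q).\label{diff}
\end{equation}

\begin{lemma}\label{key}
For a stable state and $|\chi|\le1$,
\begin{equation}
-\frac23\sum_jg_j\sum_\mu|\chi_\mu|^2(h^j_\mu)^4\le\mathcal D(\chi)+O\left(|U_0|^2+|U_1|^2+M^2Q\right).\label{master}
\end{equation}
\end{lemma}

\emph{Proof.} For each $j$ write $H=\hat k+V$ with $\hat k={\rm diag}(k_\mu)$. Take $w=\chi h$ and $v=\hat kw=\chi m$. The resolvent identity gives
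\[
\bar v\cdot H^{-1}v=\bar w\cdot\hat kw-\bar w\cdot Vw+\overline{Vw}\cdot H^{-1}Vw .
\]
With (\ref{form}), (\ref{gs}) and $H\ge\theta$, this yields $\sum_j\bar w^j\cdot V^jw^j\le\mathcal D(\chi)+O(\sum_j\|V^jw^j\|^2)$. By Lemma~\ref{expand}, for all $\mu,\rho$,
\[
V_{\mu\rho}=h_\mu h_\rho[g+\tilde g(h_\mu^2+h_\rho^2)+O(h_\mu^4+h_\rho^4)]-\delta_{\mu\rho}[\tfrac23gh_\mu^2+O(h_\mu^4)].
\]
Hence
\[
\bar w\cdot Vw=g|U|^2-\tfrac23g\sum_\mu|\chi_\mu|^2h_\mu^4+O(|U|Q+M^2Q),\qquad |(Vw)_\mu|\lesssim|h_\mu|(|U|+Q+h_\mu^2).
\]
Since $Q\lesssim M^2$, the claim follows. $\square$

\emph{Proof of (\ref{peak}).} We may assume that the state is nonzero and that $M\le\theta_0$, so $g_j\le-\theta_0$. Put $e_\mu=\sum_jK_j(h^j_\mu)^2$ and $E=\sum_\mu e_\mu$, so that $E\asymp\|m^j\|^2\le1$. Choose
\begin{equation}
\chi_\mu=\exp\left[\frac{2\pi i}{E}(e_1+\dots+e_\mu)\right].
\end{equation}
This is well defined on the ring because $\chi_c=\chi_0=1$. For $|\mu-\rho|\le R$ we have $|\chi_\mu-\chi_\rho|\lesssim E^{-1}\sum_{|\sigma-\mu|\le R}e_\sigma$. H\"older's inequality then gives $|\mathcal D(\chi)|\lesssim M^2Q/E^2$ and, by (\ref{diff}), $|K_0U_0-K_1U_1|\lesssim Q/E$.

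The sum $K_0U_0+K_1U_1=\sum_\mu\chi_\mu e_\mu$ is a Riemann sum for $\int_0^Ee^{2\pi it/E}dt=0$. Its modulus is at most $\pi\sum e_\mu^2/E\lesssim Q/E$. So $|U_j|^2\lesssim Q^2/E^2\lesssim M^2Q/E^2$. As $|\chi|=1$, Lemma~\ref{key} reads $Q\lesssim M^2Q/E^2$. Thus $M\gtrsim E$, which is (\ref{peak}).

\emph{Lower bound on the norm.} Suppose $\|m^j\|\to0$ along a sequence of nonzero stationary states. By (\ref{stat}), (\ref{margin}) and uniqueness of the zero state, $K_j\to K_*$. By Lemma~\ref{expand}, $k^j_\mu\to K_*$ uniformly in $\mu$, and $\|H^j-K_*\|\to0$. Then $\|m^j\|\le(\lambda K_*+o(1))\|m^{j+1}\|$ gives $\lambda K_*\ge1$. If the states are stable, (\ref{form}) with constant vectors gives $\lambda K_*\le1$. So off the critical surface nonzero stable states have $\|m^j\|\ge\theta$, and (\ref{peak}) applies. The constant vectors also show that the zero state is unstable if $\lambda K_*>1$. $\square$

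\section{Proof of Theorem \ref{resp}}

Let $c=2n$. The orbit is non-negative and even in $\mu$. If it tended to zero, the positive sum $\sum_\mu m_\mu(l)$ would be multiplied in each step by a factor tending to $\lambda K_*>1$, which is absurd. So the response is nonzero. If $\|m^j\|\to0$ along a sequence of responses, then $\sum_\mu m^j_\mu=(\lambda K_*+o(1))\sum_\mu m^{j+1}_\mu$ for both $j$, again a contradiction. Hence $\|m^j\|\ge\theta$.

Put $d_\mu=m_{\mu-1}-m_{\mu+1}$, so that $d_0=d_n=0$. Let $A'$ be the restriction of $A$ to $\{1,\dots,n-1\}$ and $\tilde k={\rm diag}(\tilde k_\mu)$, with $\tilde k_\mu=k_{\mu-1,\mu+1}>0$. By Lemma~\ref{expand}(b),
\begin{equation}
d(l+1)=\tilde k(l)A'd(l),\qquad d_\mu(1)=\delta_{\mu,1}.
\end{equation}
Thus $d(l)$ is non-negative and nonzero for all $l$. It follows that $m^j$ and $h^j$ are nonincreasing along each parity class of $\{0,\dots,n\}$. At least $|\mu|$ components are then as large as $m^j_\mu$, and $m^j_\mu\le|\mu|^{-1/2}$.

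The limit matrix $\tilde k^0A'\tilde k^1A'$ is non-negative and irreducible. If its spectral radius exceeded one, the product of $d(l)$ with its left Perron vector would grow geometrically along one parity of $l$. But $d(l)$ is bounded. So the radius is at most one, and
\[
2v^0\cdot Av^1\le\sum_{j,\mu}(v^j_\mu)^2/\tilde k^j_\mu
\]
for real $v^j$ supported in $\{1,\dots,n-1\}$. Take $v^j_\mu=\chi_\mu m^j_{\mu+1}$, with $\chi_\mu=\min(\mu,n-\mu)$ on this set and zero elsewhere. Neighboring values of $\chi$ differ by at most one, so (\ref{gs}), shifted by one site, gives
\begin{equation}
\sum_{j,\mu}\chi_\mu^2(m^j_{\mu+1})^2\left[\frac1{k^j_{\mu+1}}-\frac1{\tilde k^j_\mu}\right]\le m^0\cdot Am^1\le\lambda .
\end{equation}

Suppose $M$ is small. Since $h_{\mu-1}\ge h_{\mu+1}\ge0$, Lemma~\ref{expand} gives
\[
\tilde k_\mu-k_{\mu+1}=-\tfrac g3h_{\mu-1}(h_{\mu-1}+h_{\mu+1})+O(h_{\mu-1}^4)\gtrsim h_{\mu+1}^2 .
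\]
Therefore $\sum_{1\le\mu\le n/2}\mu^2(m^j_{\mu+1})^4\lesssim1$. By monotonicity and the Cauchy--Schwarz inequality, for every $L\ge1$,
\[
\theta\le\|m^j\|^2\le4\sum_{0\le\mu\le n/2+1}(m^j_\mu)^2\lesssim LM^2+L^{-1/2}.
\]
Taking $L=\lceil1/M\rceil$ shows that $M\gtrsim1$. The maximum of $m^{j+1}$ is attained at $0$ or $1$, so $m^j_0\gtrsim h^j_0\gtrsim\max_\mu m_\mu^{j+1}\gtrsim1$. $\square$

\section{Proof of Theorem \ref{tails}}

Put $P=A/\lambda$ and $u^j=m^j/\sqrt{\lambda K_j}$. By Lemma~\ref{expand}(a), the stationary equations become
\begin{equation}
\kappa\,(Pu^{j+1})_\mu=\frac{K_j}{k^j_\mu}u^j_\mu=u^j_\mu+\gamma_j(u^j_\mu)^3+O\big((u^j_\mu)^5\big),\qquad\gamma_j=\frac{\lambda g_j}{3K_j^2}.\label{nls}
\end{equation}
We also use the factorization
\begin{equation}
(P-1)f=\nabla^2(w*f),\qquad w(r)=\lambda^{-1}\sum_{n>|r|}(n-|r|)a(n)\ge0,\qquad\sum_rw(r)=D,\label{fact}
\end{equation}
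where $\nabla^2$ is the second difference.

\emph{Part (a).} Let $\kappa\le1-\eta$. Choose $\delta>0$ so that $k^j_\mu\le(1+\eta)K_j$ whenever $m^j_\mu\le\delta$. The set $Z=\{\mu:\max_jm^j_\mu>\delta\}$ has at most $2/\delta^2$ elements. Outside it, $u^j\le(1-\eta^2)Pu^{j+1}$. So $Z$ is nonempty, and iteration gives $u^j_\mu\lesssim(1-\eta^2)^{{\rm dist}(\mu,Z)/R}$. For a response, $Z\subset\{|\mu|\le\delta^{-2}\}$ by Theorem~\ref{resp}. For bounded $c$ the estimate (\ref{exp}) is trivial.

\emph{The bound $\kappa_\infty\le1$ and part (b).} Suppose $\kappa_\infty\ge1$. By Theorems~\ref{main} and \ref{resp}, translates of the states have a nonzero pointwise limit along a subsequence. Take any such limit, and a further subsequence along which $K_j$, $g_j$ and $\Delta_j$ converge. We keep the same symbols for the limits. Then $u^j\in\ell^2(\mathbb Z)$ solves (\ref{nls}).

Since $a(0),a(1)>0$, we have $u^j_\mu\gtrsim u^{j+1}_{\mu-1}+u^{j+1}_\mu+u^{j+1}_{\mu+1}$. So all components are positive and neighboring ones are comparable. As $|\mu|\to\infty$, any subsequential limit $Y^j$ of $u^j_{\mu+\cdot}/u^0_\mu$ is a positive solution of $\kappa PY^{j+1}=Y^j$. Then $P^2Y^0=\kappa^{-2}Y^0\le Y^0$. A positive superharmonic function of an irreducible recurrent random walk is constant. Hence $\kappa=1$ and $Y^0=Y^1=1$.

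Write $u=u^0$. We have shown that $u_{\mu+1}/u_\mu\to1$ at infinity. So for each $\eta>0$, $u_\rho\lesssim e^{\eta|\mu-\rho|}u_\mu$ for all $\mu,\rho$. Subtracting the two equations (\ref{nls}) gives $(1+P)(u^0-u^1)=O(u^3)$. The symbol of $1+P$ is at least $2a(0)/\lambda$, so its inverse has an exponentially decaying kernel. Therefore $u^0-u^1=O(u^3)$ pointwise. Adding the two equations, we find that $W=w*(u^0+u^1)\asymp u$ satisfies
\begin{equation}
\nabla^2W=(\gamma_0+\gamma_1)u^3+O(u^5).\label{W}
\end{equation}

We use the following comparison. If $W>0$ and $\nabla^2W\le\Lambda W^q$ for $\mu\ge\mu_0$, with $q>1$ and $\Lambda>0$, then $W\gtrsim\mu^{-2/(q-1)}$ there. Indeed, $f=\delta\mu^{-2/(q-1)}$ satisfies $\nabla^2f\ge\Lambda f^q$ and $f_{\mu_0}\le W_{\mu_0}$ for small $\delta$. At a positive maximum of $f-W$ we would have $0\ge\nabla^2(f-W)\ge\Lambda(f^q-W^q)>0$.

If $\gamma_0+\gamma_1\le0$, the case $q=5$ gives $u\gtrsim\mu^{-1/2}$, which contradicts $u\in\ell^2$. Hence
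\begin{equation}
\gamma_0+\gamma_1>0.\label{defoc}
\end{equation}
Now $\nabla^2W\asymp W^3$ at infinity. The case $q=3$ gives $u\gtrsim1/|\mu|$. The reversed comparison, with a large multiple of $1/|\mu|$, gives $u\lesssim1/|\mu|$. This proves (b).

\emph{Part (c).} We show that each condition is incompatible with $\kappa=1$ and (\ref{defoc}). It follows that $\kappa\le1-\theta$ for all the states considered once $c$ is large, and part (a) applies.

(i) We have $\tanh'''=4y-6y^2$ with $y=\tanh'$. Jensen's inequality gives $g_j\le4\beta^2K_j-6\beta K_j^2$. Put $x_j=\beta/K_j\ge1$. Then $x_0x_1=\beta^2\lambda^2\le2$, so $x_0+x_1\le1+x_0x_1\le3$. Thus $\sum_jg_j/K_j^2\le4\beta(x_0+x_1-3)\le0$.

(ii) If $\lambda\le2-b$, then (\ref{margin}) contradicts $\kappa=1$. Otherwise let $x$ be the sum of $\xi\cdot h^j$ and the logistic noise, and put $y=e^{-x^2/2\Delta_j^2}$. At finite $c$,
\[
K_j\Delta_j=\sqrt{2/\pi}\;\mathbb Ey,\qquad g_j\Delta_j^3=-\sqrt{2/\pi}\;\mathbb E[y(1+2\ln y)].
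\]
Put $t_j=\pi K_j^2\Delta_j^2/2\le1$. Jensen's inequality gives $g_j\Delta_j^2\le-K_j(1+\ln t_j)$, and this passes to the limit. By (\ref{stat}), the Cauchy--Schwarz inequality and $K_0K_1=\lambda^{-2}$,
\[
\sqrt{t_0t_1}\ge\frac\pi2\left(K_0K_1I_2+K_0^2K_1^2I_4\right)=\frac{\alpha}{\alpha_c}\ge e^{-1/2}.
\]
So each $t_j\ge1/e$, and each $g_j\le0$.

(iii) Here $A\ge0$. For real $\varphi$ put $f=A\varphi$ and $v=Hf$. By (\ref{form}),
\[
0\le(v-\varphi)\cdot A(v-\varphi)\le\varphi\cdot A\varphi-f\cdot Hf .
\]
Let $\varphi$ be the tent of height one on $[L,3L]$, with $L$ large and fixed, and let $c\to\infty$. In the limit $K=1/\lambda$, and $g>0$ by (\ref{defoc}). Lemma~\ref{expand}(c) gives
\[
\frac g2\sum_{\mu\ne\rho}f_\mu h_\mu f_\rho h_\rho\le\varphi\cdot A\varphi-K\|f\|^2=\lambda\,\varphi\cdot P(1-P)\varphi\lesssim\frac1L .
\]
Since $h_\mu\asymp1/\mu$, the left side is bounded below independently of $L$. This is a contradiction.

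(iv) We have $|h_\mu|^2\le\sum_na(n)^2$. If this sum is at most $\theta_0^2$, Lemma~\ref{expand}(d) gives $g_j<0$. $\square$

\section{Proofs of Proposition \ref{conv} and Theorem \ref{cyc}}

Let $\alpha=0$, let $\Phi(h)=T\langle\ln\cosh(\beta\xi\cdot h)\rangle$, and let $\Phi^*$ be its Legendre transform. The dynamics is $m(l+1)=\nabla\Phi(Am(l))$. Following Ref.~\cite{MW89}, put
\begin{equation}
F(x,y)=\Phi^*(x)+\Phi^*(y)-x\cdot Ay .
\end{equation}
Since $0<H\le\beta$, the function $\Phi^*$ is $T$-strongly convex. It is analytic on the open set $\nabla\Phi(\mathbb R^c)$, with Hessian $H^{-1}$.

\emph{Proposition~\ref{conv}.} The vector $m(l+1)$ minimizes $F(\cdot,m(l))$. Consider the pair formed by the latest even and odd layers. In the step that replaces $m(l-1)$ by $m(l+1)$, $F$ drops by at least $\frac T2\|m(l+1)-m(l-1)\|^2$. At the new pair, $\|\nabla F\|\le\lambda\|m(l+1)-m(l-1)\|$. After the first steps the pairs lie in a compact set on which $F$ is analytic. A sequence with these properties converges, by the \L ojasiewicz inequality \cite{ABS13}.

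The map $f(h)=A\nabla\Phi(h)$ is a local diffeomorphism of the range of $A$, because $H>0$. For a $C^1$ local diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue outside the unit disc form a null set \cite{LPP19}. Apply this to $f\circ f$. The preimage of this null set under $A$ is null in $\mathbb R^c$. $\square$

\emph{Theorem~\ref{cyc}.} Restrict to $\nu\le\nu_1$, where $0<\nu_1<1$ and $T<2-\nu_1$. The constants and the compactness argument in Appendix B are uniform in this range. The function $F$ is lower semicontinuous with bounded domain, so it has a minimizer. The first- and second-order conditions show that any minimizer is a stable stationary state. It is nonzero because $T<\lambda$. The function $\Phi^*$ is invariant under permutations and sign changes of the components, so taking absolute values turns a minimizer into a non-negative one.

Suppose $(m,m)$ is a minimizer, with $m\ge0$. By Theorem~\ref{main}, $\max_\mu m_\mu\ge\theta$. At most $4/\theta^2$ components are as large as $\theta/2$. So for $c>1+4/\theta^2$ two neighbors differ by at least $\delta=\theta^3/8$. Label them $m_c$ and $m_1$.

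The sum $\sum_\mu(x_\mu y_{\mu+1}+y_\mu x_{\mu+1})$ runs over the edges of a bipartite graph with vertices $x_\mu$ and $y_\mu$. For odd $c$ this graph is one ring of length $2c$, which we fill with
\[
m_c,\dots,m_1,m_1,\dots,m_c .
\]
For $c=2n$ it consists of two rings of length $c$, which we fill with
\[
m_n,\dots,m_1,m_1,\dots,m_n\qquad\text{and}\qquad m_{n+1},\dots,m_c,m_c,\dots,m_{n+1}.
\]
The two copies of each entry are at odd distance, so both $x$ and $y$ are permutations of $m$. The edge sum exceeds $2\sum_\mu m_\mu m_{\mu+1}$ by at least $(m_c-m_1)^2$. Since $x\cdot y\ge0$ and $\|m\|\le1$,
\[
F(x,y)\le F(m,m)-(1-\nu)\delta^2+\nu .
\]
For $\nu<\delta^2/(1+\delta^2)$ this is a contradiction. So no minimizer lies on the diagonal, and a non-negative minimizer $(m^0,m^1)$ is the required cycle. Every $m$ near $m^1$ satisfies $F(\nabla\Phi(Am),m)<\min_xF(x,x)$, so its orbit converges to a cycle. $\square$

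\section{Proof of Theorem \ref{crit}}

All constants are uniform for $T$ near $\lambda$. It suffices to prove the claims along a subsequence of any given subsequence. The states are nonzero by Theorem~\ref{main}.

\emph{Scales.} Bessel's inequality and the concavity of $\tanh^2\sqrt x$ give $\|m^j\|\le\tanh(\beta\lambda\|m^{j+1}\|)$. Hence $s=\|m^0\|^2\to0$ and $\|m^1\|^2/s\to1$. It follows that $\lambda K_j\to1$, $\gamma_j\to-2/3$ and
\begin{equation}
\kappa=\frac{1-(1+o(1))s}{1-\epsilon}.\label{kap}
\end{equation}
Let $\sigma=\max_{j,\mu}u^j_\mu\asymp M$, and translate so that it is attained at $\mu=0$. Equation (\ref{nls}) at the maximum gives $1-\kappa\lesssim\sigma^2$. Summing it over $j$ and $\mu$ gives $\kappa<1$.

The matrix $1+\kappa P$ is uniformly diagonally dominant, so subtracting the two equations gives $u^0-u^1=O(\sigma^3)$. The mean $\bar u=(u^0+u^1)/2$ then satisfies
\begin{equation}
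\nabla^2(w*\bar u)=(1-\kappa)\bar u-\tfrac23\bar u^3+o(\sigma^3)\label{disc}
\end{equation}
uniformly on the ring. The symbol of $w$ is at least $a(1)/\lambda$, so $w$ has a summable convolution inverse and $\nabla^2\bar u=O(\sigma^3)$. As $0\le\bar u\le\sigma$, first differences are $O(\sigma/L+L\sigma^3)$ for every $L$, hence $O(\sigma^2)$.

So $\bar u\ge\sigma/2$ on a diverging number of sites, and $\sigma^2=o(s)$. Equation (\ref{kap}) now gives $s=(1+o(1))\epsilon$. By (\ref{peak}), $s\lesssim\sigma$, and therefore $c\sigma\to\infty$.

\emph{Local profile.} Let $(1-\kappa)/\sigma^2\to\Omega$. We have $w*\bar u=D\bar u+O(\sigma^2)$. By (\ref{disc}) and the Arzel\`a--Ascoli theorem, $\bar u_{\lfloor x/\sigma\rfloor}/\sigma$ converges locally uniformly to a solution of
\begin{equation}
Dy''=\Omega y-\tfrac23y^3,\qquad0\le y\le y(0)=1.
\end{equation}
Moreover $\int y^2\le\liminf s/\sigma<\infty$. The first integral therefore vanishes, which gives $\Omega=1/3$ and $y={\rm sech}(x/\sqrt{3D})$.

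\emph{There is only one peak.} Let $Z=\{\mu:\max_ju^j_\mu>\sigma/2\}$, and suppose it contains sites with $\sigma|\mu|\to\infty$. Around them the same argument gives a nonzero, non-negative $L^2$ solution of the same differential equation, that is, a translate of $y$.

Let $\chi_1$ and $\chi_2$ be trapezoids centered on the two peaks, equal to one within distance $L/\sigma$ and to zero beyond $2L/\sigma$, with $L\ge1$ fixed. Put $\chi=(\chi_1-t\chi_2)/2$, where $t\to1$ is chosen so that $K_0U_0+K_1U_1=0$. We have $Q\lesssim\sigma^2s\lesssim\sigma^3$ and $\mathcal D(\chi)\lesssim\sigma^3/L^2$. Equation (\ref{diff}) gives $U_j=O(\sigma^2)$. Lemma~\ref{key} then yields $\sigma^3\lesssim\sigma^3/L^2+\sigma^4$, with a constant independent of $L$. This is false for large $L$. Hence $Z$ lies within distance $O(1/\sigma)$ of the origin.

\emph{Tails and width.} Outside $Z$, Eq.~(\ref{nls}) with $\Omega=1/3$ gives $u^j\le(1-\sigma^2/7)Pu^{j+1}$. Let $f_\mu=e^{-\delta\sigma\mu}+e^{-\delta\sigma(c-\mu)}$ for $0\le\mu\le c$. The set $Z$ contains all sites with $|\mu|\le R$, so $Pf=(1+O(\delta^2\sigma^2))f$ outside $Z$. For small fixed $\delta$, the maximum of $u^j_\mu/f_\mu$ must therefore be attained in $Z$. Thus $u^j_\mu\lesssim\sigma e^{-\delta\sigma|\mu|}$.

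The local convergence now improves to $\sum_\mu[m^j_\mu-\sigma y(\sigma|\mu|)]^2=o(\sigma)$. In particular $s=(1+o(1))\,2\sqrt{3D}\,\sigma$. The width is $\sqrt{3D}/\sigma=(1+o(1))\,6D/\epsilon$, and the height is $\sigma=(1+o(1))\sqrt{\epsilon/2\ell}$, as claimed.

Finally, $\tanh(\beta\xi\cdot h)=\beta\xi\cdot h+O(\|h\|^3)$ in $L^2$. So $C_d=\sum_\mu\psi_\mu\psi_{\mu-d}/\|\psi\|^2+o(1)$, and (\ref{univ}) follows from $\int{\rm sech}(t)\,{\rm sech}(t-x)\,dt=2x/\sinh x$. $\square$

\end{document}
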